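# Distributed Frank-Wolfe over the Trace Norm Ball in a Near-Optimal Number of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a smooth convex function over a trace norm ball of $d\times m$ matrices, when the data is split among machines that exchange vectors rather than full gradients. The DFW-Trace algorithm of Zheng, Bellet and Gallinari reaches accuracy $\varepsilon$ in $\tilde O(\varepsilon^{-2})$ communication rounds, and Lanczos iterations reduce this to $\tilde O(\varepsilon^{-3/2})$. We propose DFW-Implicit, which alternates coarse Frank-Wolfe steps with implicit power steps on blocks of random vectors. Under the same assumptions on the objective, it needs $\tilde O(\varepsilon^{-2/3})$ rounds. It keeps the total communication $\tilde O((d+m)\varepsilon^{-3/2})$ and the rank $\tilde O(1/\varepsilon)$ of the Lanczos variant. We also prove that the exponent $2/3$ is optimal in high dimension among randomized algorithms based on function values and gradient-vector products, even with polynomially many products per round.

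## 1 Introduction

The trace norm is the standard convex surrogate for the rank, with uses in multi-task learning, multi-class classification and matrix completion. We consider the problem

$$F^*=\min_{W\in\mathcal D}F(W),\qquad F=\sum_{j=1}^N F_j,\qquad \mathcal D=\{W\in\mathbb R^{d\times m}:\|W\|_*\le\mu\},\tag{1}$$

where worker $j$ holds $F_j$ and communicates with a master in synchronous rounds. We are interested in the case where $d$ and $m$ are too large for gradients to be transmitted.

Zheng, Bellet and Gallinari (2017) solve (1) with a Frank-Wolfe (FW) algorithm whose linear subproblems are handled by a distributed power method. The messages are short, but every power iteration is a synchronization barrier, and their general guarantee needs $\tilde O(\varepsilon^{-2})$ of them. Either loop can be accelerated. However, even $\varepsilon^{-1/2}$ outer steps with $\varepsilon^{-1/2}$ Lanczos iterations each would take $\varepsilon^{-1}$ rounds.

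This paper determines how many rounds are needed. We make two contributions. First, we give an algorithm that takes $\tilde O(\varepsilon^{-2/3})$ rounds with no spectral gap assumption, and whose total communication matches that of FW with Lanczos iterations up to logarithms. Second, we prove a matching lower bound for algorithms based on gradient-vector products. For small $\varepsilon$, the two bounds also agree in their dependence on the curvature, the Lipschitz constant and $\mu$.

Section 2 gives background. Section 3 presents the algorithm, the two theorems and the distributed implementation, and Section 4 reviews related work. The proofs are in the appendices.

## 2 Background

### 2.1 Distributed Frank-Wolfe

We write $\|\cdot\|$ for the spectral norm and $|\cdot|$ for Euclidean norms. A scalar added to or compared with a matrix stands for that multiple of the identity.

Throughout, $F$ is convex and differentiable, and for all $W,W'\in\mathcal D$ and $\gamma\in[0,1]$,

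$$\|\nabla F(W)\|\le L,\qquad F(W+\gamma(W'-W))\le F(W)+\gamma\langle\nabla F(W),W'-W\rangle+\tfrac{\gamma^2}{2}C_F.\tag{2}$$

Thus $L$ is a Lipschitz constant for the trace norm and $C_F$ bounds the curvature. Both are known to the algorithm. The partition of $F$ among workers is arbitrary.

At epoch $t$, DFW-Trace estimates the top singular vectors of $\nabla F(W^t)$ with $K(t)$ power iterations and takes a FW step.

**Theorem 1** (Zheng et al., 2017). *If $m\ge8$ and $K(t)\ge1+\lceil\mu L(t+2)\ln m/C_F\rceil$ for all $t$, then $\mathbb E F(W^t)-F^*\le4C_F/(t+2)$ for $t\ge1$. If the ratio of the two largest singular values of the gradients stays bounded away from 1, then $K(t)=O(\log t)$ suffices.*

We express costs through

$$b=3\max(1,C_F/\varepsilon),\qquad \ell=12\max(1,\mu L/\varepsilon),\qquad p=d+m,$$

and $\tilde O$ hides powers of $\ln(pb\ell)$. The general case of Theorem 1 uses $\tilde O(b\ell)$ rounds.

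### 2.2 Reduction to the Semidefinite Cone

Let $\Delta$ be the set of real positive semidefinite $p\times p$ matrices of trace one, and let $x_{12}$ be the upper right $d\times m$ block of $x$. The map $x\mapsto2\mu x_{12}$ sends $\Delta$ onto $\mathcal D$ (Jaggi and Sulovský, 2010). We therefore minimize $f(x)=F(2\mu x_{12})$ over $\Delta$. Its curvature is at most $C_F$, and

$$\nabla f=\mu\begin{pmatrix}0&\nabla F\\ \nabla F^\top&0\end{pmatrix}.$$

Given a target value $\tau$ and a scale $\eta>0$, define on $\mathcal X=\{X\succeq0:\operatorname{tr}X\ge1\}$, with $x=X/\operatorname{tr}X$,

$$h(X)=\operatorname{tr}X\cdot\frac{f(x)-\tau}{\eta},\qquad H(X)=\nabla h(X)=\frac{\nabla f(x)+\big(f(x)-\tau-\langle\nabla f(x),x\rangle\big)I}{\eta}.$$

The function $h$ is convex, being a perspective function. The target is reached exactly when $h(X)\le0$.

## 3 Distributed Frank-Wolfe with Implicit Power Steps

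In a *round*, the master broadcasts a message and every worker replies.

### 3.1 Baseline Strategies

**Full gradients.** Sending local gradients lets the master run any centralized method, including an accelerated one. This costs $dm$ numbers per worker and round.

**Lanczos iterations.** Solving the FW subproblems by the Lanczos method (Hazan, 2008; Jaggi, 2013) takes $\tilde O(b\sqrt\ell)$ rounds, with $O(1)$ vectors in each.

| Algorithm | Rounds | Numbers sent per worker |
|---|---|---|
| Accelerated method, full gradients | $\varepsilon^{-1/2}$ | $dm\,\varepsilon^{-1/2}$ |
| DFW-Trace | $\varepsilon^{-2}$ | $(d+m)\varepsilon^{-2}$ |
| FW with Lanczos iterations | $\varepsilon^{-3/2}$ | $(d+m)\varepsilon^{-3/2}$ |
| **DFW-Implicit** | $\varepsilon^{-2/3}$ | $(d+m)\varepsilon^{-3/2}$ |

*Table 1: Total cost without a spectral gap, for fixed regularity constants and up to logarithms.*

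### 3.2 Proposed Approach

**Algorithm.** The method solves each eigenvector problem only to accuracy about $\varepsilon^{2/3}$. Finer spectral information is carried from one epoch to the next by random *probes*. A probe is a pair $(z,v)$, where $v\in\mathbb C^p$ is a unit vector and $z=1+\mathrm i\theta$. The number $\theta$ is drawn from the density

$$\beta(\theta)=\frac{\pi}{2(\cosh\pi\theta+1)}$$

conditioned on $|\theta|\le R$. With a large absolute constant $c_0$, the parameters are

$$a=b^{-1/3},\quad \delta=(pb\ell)^{-c_0},\quad R=\ln\tfrac1\delta,\quad \sigma=\tfrac1{1+R^2},\quad \rho=10^{-3}\sqrt{\sigma^3a},$$

$$T=\lceil4(\ln p+6)/\rho^2\rceil,\qquad k=10^5(TJ)^2,$$

where $J$ is the least positive integer with $2^{1-J}a\le\rho/\ell$. Hence $T=\tilde O(b^{1/3})$ and $k=\tilde O(b^{2/3})$.

We equip blocks $y=(y_1,\dots,y_k)\in(\mathbb C^p)^k$ with the real inner product $\frac1k\sum_i\operatorname{Re}y_i^*y_i'$ and its norm $|\cdot|$. For the current iterate $X$, put

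$$Y(y)=\frac1k\sum_i\operatorname{Re}(y_iy_i^*)\succeq0,\qquad H[y]=H(X+aY(y)).$$

The *implicit power step* of size $s\le a$ from the probes $(z_i,v_i)$ is the system

$$(I+z_i\,sH[y])\,y_i=v_i,\qquad i=1,\dots,k.\tag{3}$$

This is an inverse power iteration whose matrix is the gradient at a point determined by its own output. The routine Solve (Lemma 5) solves it to accuracy $\delta$. The routine Lanczos returns a real unit vector $u$ with $u^\top Ku\le\lambda_{\min}(K)+\sigma/16$, except with probability $\delta$.

Below, every $g$ and $g'$ is a fresh standard complex Gaussian vector, and $\propto$ means normalization to unit length.

> **Algorithm 1:** one stage of DFW-Implicit. **Input:** $x\in\Delta$, $\eta>0$ and $\tau=f(x)-\eta$.
>
> Set $X\leftarrow x$ and $S\leftarrow0$. Group the epochs into cycles of length $\lceil a^{-1/2}\rceil$. For $t=1,\dots,T$:
>
> 1. If a cycle begins, create $k$ independent probes for each of its epochs, with $v\propto e^{-S}g+\delta g'$.
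> 2. Take the $k$ probes of epoch $t$. Set $y\leftarrow v$ and $s\leftarrow2^{-J}a$.
> 3. Repeat the following until $s=a$, or $|y-v|>\rho/2$, or $\lambda>\sigma/16$:
>    - $s\leftarrow2s$, $\ y\leftarrow\mathrm{Solve}(s,y)$, $\ K\leftarrow sH[y]$;
>    - $u\leftarrow\mathrm{Lanczos}(K)$, $\ \lambda\leftarrow\max(0,-u^\top Ku)$.
> 4. Set $X\leftarrow X+sY(y)+a^2\lambda\,uu^\top$ and $S\leftarrow S+K$. If $h(X)\le0$, return $X/\operatorname{tr}X$.
> 5. Discard the used probes. Update each remaining probe by $v\propto(I+zK)^{-1}v+\delta g$.
>
> If no epoch returns, report failure.

The term $a^2\lambda uu^\top$ is the FW step. The noise $\delta g$ absorbs the approximation errors of Section 3.3.

The full algorithm searches over the target. It starts from $x=e_1e_1^\top$, which represents $W=0$, and the lower bound $f_-=F(0)-\mu L$. While $f(x)-f_->\varepsilon$, it sets $\eta=(f(x)-f_-)/3$ and runs Algorithm 1 up to $O(\ln(\ell/\zeta))$ times, where $\zeta$ is the allowed failure probability. If a run succeeds, its output replaces $x$. Otherwise $f_-\leftarrow\tau-\eta$. The final output is $W=2\mu x_{12}$.

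**Analysis.** Our main result is the following.

**Theorem 2** (Convergence). *Let $F$ be convex and satisfy (2), and let $\varepsilon>0$ and $\zeta\in(0,1/2]$. DFW-Implicit returns $W\in\mathcal D$ with $F(W)-F^*\le\varepsilon$ with probability at least $1-\zeta$. Up to a further factor $\ln(1/\zeta)$:*

1. *it uses $\tilde O(b^{1/6}\ell^{1/2}+b^{1/2})$ rounds;*
2. *each worker sends and receives $\tilde O(b\,\ell^{1/2}+b^{7/6})$ vectors of $\mathbb R^{d+m}$ in total;*
3. *$W$ has rank $\tilde O(b)$.*

*Proof (sketch; see Appendix A).* A potential that combines $h(X)$ with the logarithmic growth of the probes has range $O(\ln p)$. Each exit condition of step 3 uses up $\tilde\Omega(a)$ of this range, so $\tilde O(1/a)$ epochs suffice. Within an epoch, (3) is close enough to a strongly convex problem that one accelerated loop handles both the spectrum of the gradient and the curvature of $F$. This takes $\tilde O(\sqrt{a\ell}+a^{-1/2})$ rounds. ∎

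When $\varepsilon\le\min(C_F,(\mu L)^3/C_F^2)$, the first terms dominate. The number of rounds is then

$$\tilde O\big(C_F^{1/6}(\mu L)^{1/2}\,\varepsilon^{-2/3}\big).$$

A budget of $r$ rounds thus gives error $\tilde O(r^{-3/2})$. Theorem 1 gives $\tilde O(r^{-1/2})$ in general, and $\tilde O(r^{-1})$ under its gap assumption, although in the latter case it sends fewer vectors.

**Remark 1** (Convergence in expectation). The output always satisfies $F(W)\le F(0)\le F^*+\mu L$. Taking $\zeta=1/\ell$ gives $\mathbb EF(W)-F^*\le2\varepsilon$.

**Optimality.** We next show that the number of rounds cannot be reduced by computing more products in parallel.

**Definition 1.** An algorithm has *width $Q$* if it accesses $F$ as follows. In each round it chooses subspaces $\mathcal U_1\subseteq\mathbb R^d$ and $\mathcal U_2\subseteq\mathbb R^m$ of dimension at most $Q$. It may then learn $F(W)$, $\nabla F(W)v$ and $\nabla F(W)^\top u$ for any $u\in\mathcal U_1$, any $v\in\mathcal U_2$, and any $W\in\mathcal D$ with columns in $\mathcal U_1$ and rows in $\mathcal U_2$. Its output lies in $\mathcal D$ and has rank at most $Q$.

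The algorithm may be randomized, and no span restriction is placed on its choice of subspaces. DFW-Trace, its Lanczos variant and DFW-Implicit all have width $\tilde O(b)$.

**Theorem 3** (Lower bound). *There are absolute constants $c,c'>0$ with the following property. Let $\varepsilon\le cC_F$, $\varepsilon^2\le c(\mu L)^3/C_F$ and $d,m\ge(Qb\ell)^{c'}$. For every algorithm of width $Q$ that uses at most*

$$c\,C_F^{1/6}(\mu L)^{1/2}\varepsilon^{-2/3}$$

*rounds, there is a convex $F$ satisfying (2) on which its error is at least $2\varepsilon$ with probability at least $9/10$.*

*Proof (sketch; see Appendix B).* We chain $\Theta(\varepsilon^{-1/3})$ eigenvector problems, each requiring $\Omega(\varepsilon^{-1/3})$ rounds. The gradient reveals a problem only once the previous one has been solved. ∎

### 3.3 Implementation

**Gradient products.** Workers store $X_{12}$ and $\operatorname{tr}X$, which they update from the broadcast factors. Given $y$, worker $j$ forms the matrix $W$ associated with $X+aY(y)$. It returns $F_j(W)$, $\langle\nabla F_j(W),W\rangle$ and the requested products with $\nabla F_j(W)$ and its transpose. One round thus multiplies a block of vectors by $H[y]$. The same holds for $S$, because each worker accumulates its own weighted sum of gradients. A complex vector is sent as two real vectors.

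**Lanczos.** For a positive definite $p\times p$ matrix, $q$ Lanczos steps from a random start have relative error above $\xi$ with probability at most $1.648\sqrt p\,e^{-\sqrt\xi(2q-1)}$ (Kuczyński and Woźniakowski, 1992). Lemma 4 gives $\|K\|\le a\ell$. Applying the bound to $(1+a\ell)I-K$ shows that $\tilde O(\sqrt{1+a\ell})$ rounds suffice.

**Resolvents.** Let $\mathcal T$ be the Chebyshev polynomial of degree $q$ for the interval $[-3\sigma/4,a\ell]$. In step 5 we replace $1/(1+zx)$ by the polynomial

$$\frac{1-\mathcal T(x)/\mathcal T(-1/z)}{1+zx}.$$

The roots of $\mathcal T$ lie in the interval and $\operatorname{Re}(1/z)\ge\sigma$, so

$$|\mathcal T(-1/z)|\ge|\mathcal T(-\sigma)|\ge\tfrac12\exp\Big(\Omega\big(q\sqrt{\sigma/(1+a\ell)}\big)\Big).$$

Degree $\tilde O(\sqrt{1+a\ell})$ therefore gives error at most $\delta^2$ on the interval.

**Exponentials.** On $[0,B]$, the function $e^{-x}$ has a polynomial approximation with error $\xi$ and degree $O(\sqrt{\max(B,\ln(1/\xi))\ln(1/\xi)})$ (Sachdeva and Vishnoi, 2014). After a shift, this gives error $\delta^2$ on $[-R,Ta\ell]$ with degree $\tilde O(\sqrt\ell)$. We use this polynomial in step 1.

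## 4 Related Work

Conditional gradient sliding (Lan and Zhou, 2016) reduces the number of gradients to $O(\varepsilon^{-1/2})$, but its guarantee still involves $O(1/\varepsilon)$ sequential linear subproblems. Zhuo et al. (2019) study an asynchronous stochastic variant of distributed FW. Linear rates are known under additional conditions such as quadratic growth (Garber, 2026). We are not aware of an earlier $o(1/\varepsilon)$ bound on rounds under (2) alone for algorithms whose width is polynomial in $1/\varepsilon$ and $\ln p$.

Several ingredients of the algorithm come from earlier work. The sketch $e^{-S}g$ and its logarithmic potential are those of Carmon et al. (2019), who build on Allen-Zhu and Li (2017). Lemma 7 adapts to resolvents the proof of the multivariate Golden-Thompson inequality by Sutter, Berta and Tomamichel (2017), in the majorization form of Hiai, König and Tomamichel (2017). The density $\beta$ comes from that inequality. Buzaglo et al. (2026) use a related complex-analytic argument to analyze Oja's algorithm with a random real step size against an oblivious adversary.

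Combining FW steps with optimization over a low-rank factor appears in Laue (2012). Our balance between step length and progress is in the spirit of Monteiro and Svaiter (2013). The inner solver is the accelerated scheme of Auslender and Teboulle (2006), with a skew-symmetric term split off as in Chen and Wei (2023).

For a single eigenvector problem, query lower bounds are due to Simchowitz, El Alaoui and Recht (2018). Our proof uses moment matching and a round-by-round version of the reduction to block Krylov methods of Chewi et al. (2023). It combines them with a chain in the style of Nesterov's classical hard function.

## 5 Conclusion

In high dimension, smooth convex minimization over the trace norm ball takes $\tilde\Theta(\varepsilon^{-2/3})$ rounds of gradient-vector products. Our results are theoretical. They count real numbers in exact arithmetic, and the constants and logarithmic factors are large. It remains open to find a practical variant, and to extend the lower bound to workers that may send arbitrary short messages.

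## Appendix A. Proof of Theorem 2

We first study $h$ and the implicit step. We then control the sampling error and the growth of the probes, and combine these in a potential argument.

We write $\vartheta$ for any quantity bounded by $\delta(pb\ell R)^{O(1)}$, with constants independent of $c_0$. Taking $c_0$ large makes such quantities smaller than any prescribed constant.

In every stage, $\eta\ge\varepsilon/3$ and $F(0)-\mu L\le\tau\le F(0)$. Let $x^*$ minimize $f$, and let $D(X,X')=h(X)-h(X')-\langle H(X'),X-X'\rangle$.

**Lemma 4.** *For $X,X'\in\mathcal X$, a real unit vector $u$ and $t\ge0$, we have $\|H(X)\|\le\ell$ and*

$$h(X+tuu^\top)\le h(X)+t\,u^\top H(X)u+bt^2/2,\tag{4}$$

$$H(X)\succeq H(X')-\sqrt{2bD(X,X')}.\tag{5}$$

*If $K=sH(X+aY)$ and $K'=sH(X+aY')$ with $Y,Y'\succeq0$ and $0<s\le a$, then*

$$\tfrac a2\|K-K'\|^2\le\langle K-K',Y-Y'\rangle.\tag{6}$$

*If $F^*\le\tau-\eta$, then $\langle H(X),x^*\rangle\le-1$.*

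*Proof.* Since $\|\nabla f\|\le\mu L$ and $|f-\tau|\le2\mu L$, we have $\|H\|\le4\mu L/\eta\le\ell$.

Apply the curvature bound with $\gamma=t/(\operatorname{tr}X+t)$ and multiply by $(\operatorname{tr}X+t)/\eta$. The remainder is $C_Ft^2/(2\eta(\operatorname{tr}X+t))\le bt^2/2$, which gives (4).

By convexity and (4),

$$0\le D(X+tuu^\top,X')\le D(X,X')+t\,u^\top(H(X)-H(X'))u+bt^2/2.$$

Minimizing over $t\ge0$ gives (5). Using (5) in both directions,

$$\|H(X)-H(X')\|^2\le2b\big(D(X,X')+D(X',X)\big)=2b\langle H(X)-H(X'),X-X'\rangle.$$

This implies (6), because $bas\le1/a$. Finally,

$$\eta\langle H(X),x^*\rangle=f(x)+\langle\nabla f(x),x^*-x\rangle-\tau\le F^*-\tau.\qquad∎$$

### A.1 The implicit step

Put $\kappa_i=1/z_i$, so that $|\kappa_i|\le1$ and $\operatorname{Re}\kappa_i\ge\sigma$. With componentwise multiplication, (3) says that the residual

$$r_s(y)=\kappa(y-v)+sH[y]y$$

vanishes. A solution is *regular* if $sH[y]\succeq-\sigma/2$. A regular solution has $|y_i|\le2$ for all $i$.

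We need an identity for single vectors. Suppose that $K,K'\succeq-\sigma/2$, that $(\kappa+K)y=\kappa v+r$, and that $(\kappa+K')y'=\kappa v$. With $e=y-y'$,

$$(K-K')y=r-(\kappa+K')e,\qquad (K-K')y'=r-(\kappa+K)e.$$

Adding these and taking the real inner product with $e$ gives

$$y^*(K-K')y-y'^*(K-K')y'=2\operatorname{Re}e^*r-e^*(2\operatorname{Re}\kappa+K+K')e\le2|e||r|-\sigma|e|^2.\tag{7}$$

**Lemma 5.** *Let $s\le a$, and let the block $w$ satisfy $sH[w]\succeq-\sigma/4$ and $|r_s(w)|\le\rho$. Then (3) has a regular solution $\bar y$ with $|\bar y-w|\le r_0:=2\rho/\sigma$. The routine $\mathrm{Solve}(s,w)$ defined below returns a block within $\delta$ of $\bar y$ in $\tilde O(\sqrt{a\ell}+a^{-1/2})$ rounds.*

*Proof. Existence.* Let $K=sH[w]$, $E(y)=sH[y]-K$ and $t(y)=\min\{1,\sigma/(4\|E(y)\|)\}$. Then $K+t(y)E(y)\succeq-\sigma/2$. The map

$$y\mapsto(\kappa+K+t(y)E(y))^{-1}\kappa v$$

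is continuous with bounded range, so it has a fixed point $\bar y$ by Brouwer's theorem. Put $e=w-\bar y$, and evaluate $t$ and $E$ at $\bar y$. Inequality (6) and the average of (7) over the block give

$$\tfrac a2\,t\|E\|^2\le t\langle E,Y(\bar y)-Y(w)\rangle\le2\rho|e|-\sigma|e|^2\le\rho^2/\sigma.$$

In particular $|e|\le r_0$. If $t<1$, then $t\|E\|^2>\sigma^2/16$, which contradicts the choice of $\rho$. So $t=1$, and $\bar y$ is a regular solution.

*Approximate convexity.* Define

$$P(y)=\tfrac s{2a}h(X+aY(y))+\tfrac{3\sigma}8|y|^2,\qquad B(y)=(\kappa-\tfrac{3\sigma}4)y-\kappa v.$$

Then $r_s=\nabla P+B$, and $B$ is affine and $\sigma/4$-strongly monotone. Expanding the quadratic map $Y$ shows that the Bregman divergence of $P$ is, with $e=y'-y$,

$$D_P(y',y)=\tfrac s{2a}D\big(X+aY(y'),X+aY(y)\big)+\tfrac12\big\langle(sH[y]+\tfrac{3\sigma}4)e,e\big\rangle.$$

Let $\varphi(y)=D_P(y,\bar y)$. Regularity gives, for every $y$,

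$$\varphi(y)\ge\tfrac s{2a}D\big(X+aY(y),X+aY(\bar y)\big)+\tfrac\sigma8|y-\bar y|^2.\tag{8}$$

By (5) and (8), $sH[y]\succeq-\sigma/2-2\sqrt{\varphi(y)/a}$. Hence

$$D_P(y',y)\ge-\sqrt{\varphi(y)/a}\;|y'-y|^2.\tag{9}$$

We have $\|Y(y)-Y(y')\|_*\le(|y|+|y'|)|y-y'|$. Together with (6), this shows that $\nabla P$ is $\Lambda$-Lipschitz on $\{|y|\le4\}$, where $\Lambda=a\ell+1+64/a$.

If $|y-\bar y|\le1$, the point $y-\nabla\varphi(y)/\Lambda$ lies in that set. Since $\varphi\ge0$, it follows that $|\nabla\varphi(y)|^2\le2\Lambda\varphi(y)$. So $\sqrt\varphi$ is $\sqrt{\Lambda/2}$-Lipschitz on the unit ball around $\bar y$. This ball contains the ball $\mathcal B$ of radius $r_0$ around $w$.

*The routine.* Let $\omega=\sqrt{\sigma/(2\Lambda)}$ and start from $\alpha=\xi=w$. An iteration sets $y=(1-\omega)\alpha+\omega\xi$ and obtains $\nabla P(y)$ in one round. The master then finds $\xi'\in\mathcal B$ such that

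$$\langle\Lambda\omega(\xi'-\xi)+\nabla P(y)+B(\xi'),\,q-\xi'\rangle\ge0\quad\text{for all }q\in\mathcal B,$$

and sets $\alpha'=(1-\omega)\alpha+\omega\xi'$. This strongly monotone affine problem has a unique solution and needs no communication. The routine returns the last $\alpha$.

Take $q=\bar y$ and use $\nabla P(\bar y)+B(\bar y)=0$. This gives

$$\langle\nabla\varphi(y),\xi'-\bar y\rangle\le-\tfrac\sigma4|\xi'-\bar y|^2+\tfrac{\Lambda\omega}2\big(|\xi-\bar y|^2-|\xi'-\bar y|^2-|\xi'-\xi|^2\big).$$

Smoothness at $y$ gives

$$\varphi(\alpha')\le(1-\omega)\big(\varphi(\alpha)-D_P(\alpha,y)\big)-\omega D_P(\bar y,y)+\omega\langle\nabla\varphi(y),\xi'-\bar y\rangle+\tfrac{\Lambda\omega^2}2|\xi'-\xi|^2.$$

Let $\mathcal E=\varphi(\alpha)+\frac\sigma4(1+\omega)|\xi-\bar y|^2$, and let $\mathcal E'$ be its next value. The last two displays and (9) yield

$$\mathcal E'\le(1-\tfrac\omega2)\mathcal E+\sqrt{\varphi(y)/a}\,\big(\omega^2|\alpha-\xi|^2+\omega|y-\bar y|^2\big).$$

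Both $|\alpha-\xi|$ and $|y-\bar y|$ are at most $2r_0$, and by (8) they are at most $5\sqrt{\mathcal E/\sigma}$. Moreover,

$$\sqrt{\varphi(y)}\le\sqrt{\mathcal E}+\sqrt{\Lambda/2}\,\omega|\alpha-\xi|\le4\sqrt{\mathcal E}.$$

The error term is therefore at most $80\omega\mathcal Er_0/\sqrt{a\sigma}=0.16\,\omega\mathcal E$. Thus $\mathcal E'\le(1-\omega/4)\mathcal E$. Initially $\mathcal E\le\Lambda$, so by (8), $O(\omega^{-1}\ln(\Lambda/(\sigma\delta)))$ iterations suffice. ∎

### A.2 Sampling error

Let $\psi(K;z,v)=|(I+zK)^{-1}v|^2$. The matrix produced by (3) depends on the batch of probes. The next lemma shows that the batch nevertheless represents its distribution well.

**Lemma 6.** *Fix $X$, and draw $k$ probes independently from a common distribution. There is a random variable $\mathsf e\ge0$ with $\mathbb E\,\mathsf e\le1/(10T)$ such that the following holds. For each of the $J$ step sizes $s$ and each regular solution $\bar y$, with $\bar K=sH[\bar y]$,*

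$$\mathbb E_{(z,v)}\,\psi(\bar K;z,v)\le|\bar y|^2+\mathsf e,$$

*where $(z,v)$ is an independent probe from the same distribution.*

*Proof.* Fix $s$, and call a batch good if it admits a regular solution. Consider two good batches that differ in $j$ positions, with matrices $K$ and $K'$. On the right side of (6), each common position contributes at most zero, by (7). Each other position contributes at most $8\|K-K'\|/k$. Therefore

$$\|K-K'\|\le16j/(ak).$$

In particular, a good batch $Z$ determines its matrix $K(Z)$.

On $\{K\succeq-1/2\}$, the function $\psi$ takes values in $[0,4]$ and is $16|z|$-Lipschitz, by the resolvent identity. Also $|z|\le\sigma^{-1/2}$. So $Z\mapsto\psi(K(Z);z,v)$ is $\gamma$-Lipschitz on good batches for the Hamming distance $d_H$, with

$$\gamma=256/(ak\sqrt\sigma)\le256T/k.$$

Extend it to all batches, with the same Lipschitz constant, by

$$\min\Big\{4,\ \inf_{Z'\text{ good}}\big[\psi(K(Z');z,v)+\gamma\,d_H(Z,Z')\big]\Big\}.$$

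Feldman and Vondrák (2018) prove the following. Suppose a $[0,1]$-valued function depends on $k$ i.i.d. samples and changes pointwise by at most $\gamma$ when one sample is replaced. Then the difference between its true and empirical means has second moment at most $16\gamma^2+2/k$.

After rescaling, our difference has expected absolute value at most $4\gamma+6/\sqrt k$. On a good batch, the empirical mean is $|\bar y|^2$. Let $\mathsf e$ be the sum of the absolute differences over the $J$ step sizes. By the choice of $k$,

$$\mathbb E\,\mathsf e\le J(4\gamma+6/\sqrt k)\le1/(10T).\qquad∎$$

### A.3 Growth of the probes

For symmetric $S$, let $\Psi(S)=\mathbb E\ln|e^{-S}g|^2$. By Weyl's inequality, $\Psi$ is 2-Lipschitz in the spectral norm. Jensen's inequality and $\mathbb E\ln|g_1|^2\ge-1$ give

$$\Psi(0)\le\ln p,\qquad \Psi(S)\ge-2\lambda_{\min}(S)-1.\tag{10}$$

**Lemma 7.** *Let $S_0,K_1,\dots,K_j$ be symmetric with $K_i\succeq-1/2$. Put $S=S_0+\sum_iK_i$ and $M(z)=(I+zK_j)^{-1}\cdots(I+zK_1)^{-1}e^{-zS_0}$. Then*

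$$\int_{\mathbb R}\mathbb E_g\ln|M(1+\mathrm i\theta)g|^2\,\beta(\theta)\,d\theta\ge\Psi(S).$$

*Proof.* Let the columns of $V$ be orthonormal eigenvectors for the $r$ smallest eigenvalues $\lambda_1\le\dots\le\lambda_r$ of $S$. The function $\phi(z)=\det(V^*M(z)V)$ is holomorphic and bounded on $0\le\operatorname{Re}z\le1$. On the imaginary axis $M$ is a contraction, so $|\phi|\le1$ there. For such a function, Hirschman's (1952) inequality states that

$$\ln|\phi(x)|\le\int_{\mathbb R}\frac{\sin\pi x}{2(\cosh\pi\theta+\cos\pi x)}\ln|\phi(1+\mathrm i\theta)|\,d\theta,\qquad0<x<1.$$

Let $t_1(\theta)\ge\dots\ge t_p(\theta)$ be the logarithms of the singular values of $M(1+\mathrm i\theta)$. Then $\ln|\phi(1+\mathrm i\theta)|\le\sum_{i\le r}t_i(\theta)$. Also $\phi(x)=1-x\sum_{i\le r}\lambda_i+O(x^2)$.

Divide by $x$ and let $x\downarrow0$. Dominated convergence applies because $|t_i(\theta)|=O(\ln(2+|\theta|))$. We obtain

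$$-\sum_{i\le r}\lambda_i\le\sum_{i\le r}\int t_i\,\beta\qquad\text{for every }r.$$

The function $G(t)=\mathbb E\ln\sum_ie^{2t_i}|g_i|^2$ is symmetric, convex and nondecreasing, so it respects weak majorization. Hence $\Psi(S)=G(-\lambda)\le G(\int t\beta)\le\int G(t)\beta$. By unitary invariance of $g$, this is the claim. ∎

### A.4 Success of a stage

**Lemma 8.** *If $F^*\le\tau-\eta$, then Algorithm 1 succeeds with probability at least $3/4$.*

*Proof.* We first analyze an ideal run, in which the matrix functions in steps 1 and 5 are exact. We abort it if a Lanczos call fails, which has probability $\vartheta$. Subscripts denote values at the end of an epoch. By Lemma 4,

$$\lambda_{\min}(S_t)\le\langle S_t,x^*\rangle\le-\sum_{i\le t}s_i.\tag{11}$$

*Every call to Solve is valid.* In the first call of an epoch, $\|sH[v]\|\le\rho$, so Lemma 5 applies. Suppose a valid call returns $y$ and the loop continues. Then $K\succeq-\sigma/8$, so $2sH[y]\succeq-\sigma/4$. Moreover,

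$$|r_{2s}(y)|=|2r_s(y)-\kappa(y-v)|\le\vartheta+\rho/2\le\rho.$$

So the next call is valid. At exit, $y$ and $K$ are within $\vartheta$ of a regular solution $\bar y$ and its matrix $\bar K$. In particular $K\succeq-3\sigma/4$. The exit test ensures that

$$2s+|y-v|^2+a\lambda^2\ge\rho^2/4.\tag{12}$$

*Change in $h$.* Since $ba^3=1$, the new iterate is

$$\big(1-\tfrac sa\big)X+\tfrac sa\Big(X+aY(y)+\tfrac{\lambda}{sb}uu^\top\Big).$$

By convexity, $h(X+aY(y))\le h(X)+a\langle H[y],Y(y)\rangle$. By (4), adding the rank-one term then lowers $h$ by at least $\lambda^2/(2bs^2)$. Convexity and $s\le a$ now give

$$2h(X_t)\le2h(X_{t-1})+2\langle K,Y(y)\rangle-a\lambda^2.\tag{13}$$

*Change in the probes.* Consider a cycle that starts after epoch $t_0$. Hold the matrices of the run fixed. Using independent $z$ and Gaussian vectors, define

$$w_{t_0}=e^{-S_{t_0}}g+\delta g',\qquad w_t=(I+zK_t)^{-1}w_{t-1}+\delta|w_{t-1}|g^{(t)}.$$

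Let $\Phi_t=\mathbb E\ln|w_t|^2$, where the expectation is over this auxiliary randomness only.

A probe has no influence on the run before its own epoch. So, conditionally on the earlier epochs, the probes of epoch $t$ are i.i.d. with the law of $(z,w_{t-1}/|w_{t-1}|)$. Lemma 6 therefore applies, with an error $\mathsf e_t$.

Since $\operatorname{Re}z_i=1$, taking squared norms in (3) gives

$$1=|\bar y|^2+2\langle\bar K,Y(\bar y)\rangle+|\bar y-v|^2.$$

Using $\ln x\le x-1$, we get

$$\Phi_t-\Phi_{t-1}\le\mathbb E\,\psi(K_t;\cdot)+p\delta^2-1\le-2\langle K,Y(y)\rangle-|y-v|^2+\mathsf e_t+\vartheta.\tag{14}$$

*Comparison of $\Phi$ and $\Psi$.* By (11), $|e^{-S_{t_0}}g|\ge|g_1|$, where $g_1$ is the coordinate of $g$ along a bottom eigenvector. Jensen's inequality in $g'$ gives

$$\Phi_{t_0}\le\Psi(S_{t_0})+\mathbb E\ln(1+p\delta^2/|g_1|^2)\le\Psi(S_{t_0})+\vartheta.\tag{15}$$

Here we used $\ln(1+x^2)\le2x$ and $\mathbb E|g_1|^{-1}=\sqrt\pi$.

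For a fixed matrix $A$ and vector $w$, and circularly symmetric noise $\xi$, subharmonicity gives $\mathbb E\ln|A(w+\xi)|\ge\ln|Aw|$. We use this to remove the noise terms from $w_t$, last to first. Given $z$, the vectors $e^{-S_{t_0}}g$ and $e^{-zS_{t_0}}g$ have the same law. Hence $\Phi_t\ge\mathbb E\ln|M(z)g|^2$, with $M$ built from the current cycle as in Lemma 7.

For every real $\theta$,

$$\mathbb E_g\ln|M(1+\mathrm i\theta)g|^2\le\Psi(S_{t_0})+T\ln4\le\Psi(S_t)+2T(\ell+1).$$

The set $|\theta|>R$ has $\beta$-measure at most $2\delta$. Conditioning on its complement thus costs only $\vartheta$ in Lemma 7, and

$$\Phi_t\ge\Psi(S_t)-\vartheta.\tag{16}$$

*The potential.* By Markov's inequality, $\sum_t\mathsf e_t\le1$ with probability at least $9/10$. Assume this event. Add (13) and (14), sum within each cycle, and join the cycles using (15) and (16). Since $h(X_0)=1$, every executed epoch $t$ satisfies

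$$2h(X_t)+\Psi(S_t)+\sum_{\text{epochs }\le t}\big(|y-v|^2+a\lambda^2\big)\le\ln p+4.$$

Suppose that $h(X_t)>0$. Then (10), (11) and (12) imply

$$t\rho^2/4\le\ln p+5,\qquad S_t\succeq-(\ln p+5)/2\succeq-R.$$

The first inequality fails at $t=T$. So the ideal run succeeds with probability at least $9/10-\vartheta$. On the same event, every matrix function is applied to a matrix whose spectrum lies in the corresponding interval of Section 3.3.

*The actual run.* On those intervals, the polynomial approximation moves a vector by at most $\delta^2$ in step 5 and $\delta^2|g|$ in step 1. Gaussian noise of scale $\delta$ is then added. The exact and approximate results therefore have total variation distance $O(\delta\sqrt p)$. Couple the two runs one operation at a time. As long as the spectral conditions hold, they separate with total probability $\vartheta$. The actual run thus succeeds with probability at least $9/10-\vartheta\ge3/4$. ∎

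### A.5 Completing the proof

Each update of $x$ or $f_-$ multiplies $f(x)-f_-$ by at most $2/3$, so there are $O(\ln\ell)$ updates. The inequality $f_-\le F^*$ can become false only if $F^*<\tau-\eta$ and all runs at that target fail. By Lemma 8 and a union bound, this has probability at most $\zeta$. Otherwise the output has error at most $\varepsilon$.

All subroutines run for prescribed numbers of iterations, so the following costs of a stage hold whether or not it succeeds. Recall that $T=\tilde O(1/a)$ and $k=\tilde O(a^{-2})$, and that there are $\tilde O(a^{-1/2})$ cycles.

| Operation | Total rounds, up to logarithms | Vectors per round, up to logarithms |
|---|---|---|
| Step 1 | $\sqrt{\ell/a}$ | $a^{-5/2}$ |
| Steps 3 and 4 | $\sqrt{\ell/a}+a^{-3/2}$ | $a^{-2}$ |
| Step 5 | $\sqrt{\ell/a}+a^{-1}$ | $a^{-5/2}$ |

With $a=b^{-1/3}$, this gives $\tilde O(b^{1/6}\ell^{1/2}+b^{1/2})$ rounds and $\tilde O(b\ell^{1/2}+b^{7/6})$ vectors. A stage raises the rank by at most $T(2k+1)=\tilde O(b)$. This proves Theorem 2. ∎

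## Appendix B. Proof of Theorem 3

Notation introduced here is local to this appendix. By rescaling, we take $\mu=1$ and Lipschitz constant $\Gamma=\mu L$. Set

$$\nu=\Big\lfloor\Big(\frac{C_F}{21632\,\varepsilon}\Big)^{1/3}\Big\rfloor,\qquad \alpha=8\nu\varepsilon,\qquad q=\Big\lfloor\sqrt{\frac{\Gamma}{1280\,\alpha}}\Big\rfloor.$$

For small $c$, the hypotheses give $\nu,q\ge1$ and $\nu q=\Omega(C_F^{1/6}\Gamma^{1/2}\varepsilon^{-2/3})$. It suffices to rule out algorithms with $\nu q-1$ rounds.

Let $M$ be a sufficiently large fixed power of $2\nu qQ$. A quantity is *moderate* if it is at most $(2\nu qQ)^{O(1)}$, with an exponent independent of the choice of $M$. It is *negligible* if it is at most a moderate multiple of $M^{-\Omega(1)}$, outside an event whose probability has a bound of the same form.

We use the following standard fact, obtained by applying Chebyshev's inequality to each entry of the compressed matrix.

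> **(F)** Consider a fixed symmetric operator with bounded norm and moderate absolute trace on a space of dimension $\Theta(M)$. Its compression to a uniformly random subspace of moderate dimension has negligible norm.

### B.1 One link of the chain

For $0\le j<8q$, define

$$\lambda_j=\sin^2\frac{\pi j}{8q},\qquad w_0=\frac14,\qquad w_j=\frac{\sin^2(\pi j/4)}{16q^2\lambda_j}\quad(j\ge1).$$

The number $8qw_j$ is the value at $\theta_j=\pi j/(4q)$ of the Fejér kernel of degree $2q-1$. Hence $\sum_jw_j=1$. Since $\sum_j(-1)^je^{\mathrm il\theta_j}=0$ for $|l|<4q$, we also have

$$\sum_j(-1)^jw_j\,\phi(\lambda_j)=0\quad\text{for every polynomial }\phi\text{ of degree at most }2q.\tag{17}$$

Discard the indices with $w_j=0$. The remaining ones have $w_j\ge1/(32q^2)$, and $\lambda_j\ge1/(16q^2)$ if $j\ne0$.

Split $\mathbb R^n$ into coordinate subspaces of dimensions $\lceil w_jM\rceil$, with projectors $P_j$. Thus $M\le n\le M+8q$. Put $D=\sum_j\lambda_jP_j$ and $\Sigma=\sum_j(-1)^jP_j$.

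Let $U$ be a Haar orthogonal matrix, and let $\Pi$ be an independent, uniformly random orthogonal projector of rank $\lfloor n/5\rfloor$. Define

$$C=U^\top DU,\qquad Z=U^\top\Sigma U,\qquad A_0=I-5\Pi,\qquad A=I-10\Pi,\qquad B=ZA_0Z.$$

Then $0\preceq C\preceq I$, $\|A\|\le9$, $\|B\|\le4$ and $|\operatorname{tr}A_0|\le4$.

Since $\dim\ker C\ge M/4>n/5$, there is a unit vector $u\in\ker C\cap\ker\Pi$. It satisfies $Zu=u$, so

$$Cu=0,\qquad Au=Bu=u.\tag{18}$$

Also $A-B=5Z\Pi Z-10\Pi$, and $|\Pi Zv|^2\le2|\Pi v|^2+2|(Z-I)v|^2$ for all $v$. Hence

$$-10I\preceq A-B\preceq10(Z-I)^2\preceq640q^2C.\tag{19}$$

**Lemma 9.** *Suppose an algorithm makes a moderate number of adaptive queries $v\mapsto Cv$, is then given $\Pi$, and makes $q$ further rounds of moderately many queries. Then the compression of $B$ to the span of all queried vectors has negligible norm.*

*Proof.* We reveal $U$ gradually on a subspace $\mathcal K$, and write $\mathcal K'=U\mathcal K$. Conditionally on everything revealed, $U$ is uniform among the orthogonal extensions of this partial map. Two operations preserve this property.

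- A *forward step* reveals $Uv$ for a chosen $v\notin\mathcal K$. The new direction of $\mathcal K'$ is uniform in $\mathcal K'^\perp$. We generate it by projecting and normalizing a fresh real Gaussian vector $g_l$, so $\mathcal K'$ becomes $\mathcal K'+\mathbb Rg_l$.
- A *backward step* reveals $U^\top y$ for a chosen $y$, and adds $y$ to $\mathcal K'$.

To answer a round, we make forward steps on all its queries $v$, then backward steps on the vectors $DUv$.

Call the Gaussian vectors used before $\Pi$ is disclosed *old*, and later ones *new*. Just before the disclosure, use backward steps to enlarge $\mathcal K'$ to

$$\mathcal O'=\operatorname{span}\{P_jg_l:\ l\text{ old, all }j\}.$$

The space $\mathcal O=U^\top\mathcal O'$ is invariant under $C$ and $Z$, and it is independent of $\Pi$.

After the last round, make extra forward steps so that $A_0\mathcal O\subseteq\mathcal K$. Each round raises the degree in $D$ by at most one. Therefore $\mathcal K'\subseteq\mathcal O'+\mathcal N'$, where

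$$\mathcal N'=\operatorname{span}\{D^ig_l:\ l\text{ new},\ 0\le i\le q\}.$$

Make backward steps until equality holds, and put $\mathcal N=U^\top\mathcal N'$. All these spaces have moderate dimension.

The Gaussian vectors can be drawn in advance, as the moderately many columns of a matrix $G$. By Chebyshev's inequality, $\|G^\top P_jG/(Mw_j)-I\|$ is negligible for every $j$. So, uniformly over $x=\sum_jP_jGc_j$ and $x'=\sum_jP_jGc_j'$,

$$x^\top x'=M\sum_jw_j\,c_j^\top c'_j,\qquad x^\top\Sigma x'=M\sum_j(-1)^jw_j\,c_j^\top c_j',$$

up to negligible multiples of $|x||x'|$.

For $x\in\mathcal O'$, the coefficients $c_j$ are supported on old indices. For $x\in\mathcal N'$, they are supported on new indices, and they are the values at $\lambda_j$ of a vector polynomial of degree at most $q$. With (17), this has two consequences, up to negligible inner products between unit vectors:

- $\mathcal N$ is orthogonal to $\mathcal O$;
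- $Z\mathcal N$ is orthogonal to $\mathcal K=\mathcal O+\mathcal N$.

Write a unit vector $v\in\mathcal K$ as $o+e$, with $o\in\mathcal O$, $e\in\mathcal N$ and $|o|,|e|\le2$. Then

$$v^\top Bv=(Zo)^\top A_0(Zo)+2(A_0Zo)^\top Ze+(Ze)^\top A_0(Ze).$$

The first term is negligible by (F), because $Zo\in\mathcal O$ and $\Pi$ is rotation invariant and independent of $\mathcal O$. The second is negligible because $A_0Zo\in\mathcal K$.

For the third, let $\mathcal V'$ be the projection of $\Sigma\mathcal N'$ onto $\mathcal K'^\perp$. The vector $Ze$ is within negligible distance of $U^\top\mathcal V'$. Given the revealed data and $\Pi$, this is a uniformly random subspace of $\mathcal K^\perp$. The compression of $A_0$ to $\mathcal K^\perp$ has trace $O(1+\dim\mathcal K)$, so (F) applies again.

All three bounds are uniform in $v$, and $\mathcal K$ contains every query. ∎

### B.2 The hard function

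Take $\nu M$ orthogonal blocks of dimension $n$, indexed by $(i,j)\in[\nu]\times[M]$, each with an independent copy of the construction above. Let $\mathbf C$ be the direct sum of their matrices $C$. For each $i$, choose an independent uniform index $j_i\in[M]$. Let $A_i$ and $B_i$ be the matrices $A$ and $B$ of block $(i,j_i)$, extended by zero.

We may assume $d=m=\nu Mn$, which is at most $(Qb\ell)^{c'}$. In larger dimensions, let $F$ depend only on a submatrix of this size and project the algorithm's subspaces accordingly.

Put $\tau=1/(4\nu^2)$, and define the convex function $\chi$ by

$$\chi(0)=0,\qquad \chi'(t)=\alpha\min\{1,(t-\tau)_+/\tau\}.$$

With $x_i=\langle A_i,W\rangle$, $y_i=\langle B_i,W\rangle$ and $y_0=1/\nu$, let

$$F(W)=\frac\Gamma2\langle\mathbf C-I,W\rangle+\sum_{i=1}^\nu\chi(y_{i-1}-x_i).\tag{20}$$

Every worker may be given $F/N$, so local answers carry no additional information.

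**Lemma 10.** *The function $F$ is convex and satisfies (2) with Lipschitz constant $\Gamma$. If $\|W\|_*\le1$ and $y_\nu\le\tau$, then $F(W)-F^*\ge2\varepsilon$.*

*Proof.* Convexity follows from that of $\chi$. Since the blocks are orthogonal, $\|\nabla F\|\le\Gamma/2+13\alpha\le\Gamma$. For the same reason, every matrix $V$ satisfies

$$\sum_i\big(|\langle A_i,V\rangle|+|\langle B_i,V\rangle|\big)\le13\|V\|_*.$$

The derivative $\chi'$ is $\alpha/\tau$-Lipschitz and $\mathcal D$ has diameter 2. So the curvature is at most $26^2\alpha/\tau=21632\,\nu^3\varepsilon\le C_F$.

Take vectors $u_i$ as in (18) in the selected blocks. At $W=\frac1\nu\sum_iu_iu_i^\top$, all $x_i$ and $y_i$ equal $1/\nu$. Hence $F^*\le-\Gamma/2$.

Now let $y_\nu\le\tau$, and put $E=\sum_i(A_i-B_i)$. Since $\chi(t)\ge\alpha(t-2\tau)$,

$$\sum_i\chi(y_{i-1}-x_i)\ge\alpha\Big(\frac1\nu-y_\nu-2\nu\tau-\langle E,W\rangle\Big)\ge2\varepsilon-\alpha\langle E,W\rangle.$$

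By (19) and $640q^2\alpha\le\Gamma/2$, the symmetric matrix $\frac\Gamma2(\mathbf C-I)-\alpha E$ has its spectrum in $[-\Gamma/2,10\alpha]$. Its norm is thus at most $\Gamma/2$, and $F(W)\ge2\varepsilon-\Gamma/2$. ∎

### B.3 Completing the proof

Treat the row and column spaces of the output as the subspaces of round $\nu q$. Divide the rounds into $\nu$ phases of length $q$. Consider a modified run in which, during phase $i$, the answers use only the first $i$ terms of the sum in (20).

For a round of phase $i$, let $\mathcal U=\mathcal U_1+\mathcal U_2$. We bound the compressions to $\mathcal U$ of the matrices that occur in the omitted terms.

*Later links.* For $l>i$, the modified run so far is independent of $j_l$. Let $P_{\mathcal U}$ project onto $\mathcal U$, and let $P^{(l)}$ project onto block $(l,j_l)$. Then

$$\mathbb E\operatorname{tr}(P_{\mathcal U}P^{(l)})\le2Q/M.$$

The compressions of $A_l$ and $B_l$ have norm at most $9\operatorname{tr}(P_{\mathcal U}P^{(l)})$. By Markov's inequality they are negligible.

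*The current link.* Condition on all indices $j_l$ and on all blocks other than $(i,j_i)$. Through phase $i$, the answers depend on this block's matrix $U$ only through the products of $C$ with the block components of a basis of each round's $\mathcal U$. This includes function values, because the rows and columns of each query point lie in $\mathcal U$. The answers do not involve this block's projector $\Pi$ before phase $i$. By Lemma 9, the compression of $B_i$ to $\mathcal U$ is negligible.

Take $M$ large enough that, with probability at least $9/10$, all these compressions in all rounds have norm at most $\tau/2$. On this event, every omitted term of (20) has argument at most $\tau$ at every admissible query point. Its value and its gradient both vanish there. By induction on the rounds, the modified run coincides with the true run, and the output satisfies $y_\nu\le\tau$.

By Lemma 10, the error is at least $2\varepsilon$ with probability at least $9/10$ over $F$ and the algorithm's randomness. Averaging gives a fixed $F$ with the same property. ∎
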